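# Recovering Generic Normalized Data from High-Precision Sums over Secret Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a polynomial-time algorithm that recovers $m$ unit vectors from sums taken over unknown subsets. The vectors must be generic, for instance drawn independently from bounded densities on a sphere, and the sums must be given with polynomially many bits. Under these assumptions, any $m$ subsets with linearly independent indicator vectors suffice. The subsets may depend on the data, and $m$ may be much larger than the dimension. No method can use fewer than $m(1-1/d)$ sums in dimension $d$. It follows that the examples generated by the Sample Average Machine from polynomially many random hyperplanes determine a generic, separated training sample and its noisy labels, even though the hyperplanes are discarded. The same algorithm recovers any batch of separated unit vectors from one high-precision square-loss gradient of a wide two-layer ReLU network with secret Gaussian hidden weights and $\pm1$ output weights.

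## 1 Introduction

The Sample Average Machine (SAM) of Stempfel, Ralaivola and Denis [1] learns from data with class-conditional label noise. It normalizes the examples, cuts them with random hyperplanes, computes noise-corrected averages on each side, and passes these averages to an SVM. Its authors leave open whether learning from the generated set is equivalent to learning from the training sample. We study a strong form of this question: can the training sample be computed from the generated set?

The difficulty is that the generated set does not contain the hyperplanes. It consists of sums of unknown vectors over unknown subsets, so inverting it is a *hidden subset sum problem* [2]. To our knowledge, the polynomial-time methods for this problem with dense subsets need order $m^2$ sums or more for $m$ unknowns, and they assume that the subsets are random or in general position [3–5].

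We show that normalization, which SAM adopts only for convenience, removes both requirements.

- **Secret subsets (Theorem 1).** Suppose that the points are independent unit vectors that do not concentrate near any hyperplane, and that the sums are given with polynomially many bits. Then every point that linear algebra could isolate *if the subsets were known* can be found up to sign, in polynomial time, without knowing them. In particular, $m$ independent subsets reveal all the points and the subsets themselves. Normalization can be dropped if each sum comes with a count and a sum of squared norms (Corollary 1).
- **SAM (Theorem 2).** Suppose in addition that the points are $\Delta$-separated and that the noise rates are known rationals. Then the averages from $\tilde O(m/\Delta)$ hyperplanes yield the whole noisy sample. If SAM discards the averages of small cells, $\tilde O(m^2/\Delta)$ hyperplanes suffice, provided that both classes are large enough.
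- **Gradients (Theorem 3).** For the two-layer network described in the abstract, the random initialization supplies the genericity. An *arbitrary* batch of $\Delta$-separated unit vectors is recovered from one high-precision gradient at width $\tilde O(m/\Delta)$, without access to the weights.

The precision matters. For $m$ subset sums we use $O(m^4\log m)$ bits, and we make no claim about floating-point or noisy sums.

Section 2 states the problem and discusses earlier work. Section 3 gives the algorithm and its analysis. Section 4 applies it to subsets cut by random hyperplanes.

## 2 Notation and Statement of the Problem

Throughout, $m,N\ge2$ and $0<\delta<1/2$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. We write $\mathbf e_i$ for the standard basis vectors, $\|A\|_\infty$ for the largest absolute entry of a matrix, and $\langle A,A'\rangle=\sum_{j,l}A_{jl}A'_{jl}$. A vector is *given with $B$ bits* if we receive a rational vector at Euclidean distance at most $2^{-B}$ from it.

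The unknowns are points $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ and a matrix $S\in\mathbb Z^{N\times m}$ with $\|S\|_\infty\le H$. We observe

$$\mathbf g_j=\sum_{i=1}^m S_{ji}\,\mathbf x_i,\qquad j=1,\dots,N. \tag{1}$$

Subset sums have $H=1$. Averages over subsets of unknown sizes take the form (1) after multiplication by $m!$. This is affordable, because our bounds are polynomial in $\log H$.

**Definition 1 (Isolated index).** *$S$ isolates $i$ if $\mathbf e_i$ belongs to the row space of $S$. The set of isolated indices is $I(S)$.*

These are the indices for which $\mathbf x_i$ can be obtained from (1) by linear elimination when $S$ is known.

**Definition 2 (Generic matrix).** *A real symmetric $m\times m$ matrix $G$ with integer diagonal is $(T,\varepsilon)$-generic if*
$$\operatorname{dist}\Big(\sum_{i<k}q_{ik}G_{ik},\ \mathbb Z\Big)\ge\varepsilon$$
*for all integers $q_{ik}\in[-T,T]$ that are not all zero.*

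**Definition 3 (Diffuse vector).** *For $K\ge1$, a random vector $\mathbf x$ is $K$-diffuse if $\mathbb P\{|\mathbf u\cdot\mathbf x-b|\le t\}\le K\sqrt t$ for all unit vectors $\mathbf u$, all $b\in\mathbb R$ and all $t>0$.*

For $d\ge2$, the uniform law on the sphere is $\sqrt d$-diffuse. Indeed, $\mathbf u\cdot\mathbf x$ has the arcsine law if $d=2$, and density at most $\sqrt{d/2\pi}$ if $d\ge3$. A law with density at most $L$ relative to the uniform law is therefore $L\sqrt d$-diffuse. For the uniform law on a cap of angular radius $\rho$, we may take $L=(\pi/\rho)^{d-1}$. Only $\log K$ enters our bounds, so an exponentially small random perturbation of any dataset is diffuse enough.

**Earlier work.** Nguyen and Stern [2] attack the hidden subset sum problem by first finding the lattice spanned by the hidden $0/1$ vectors and then searching for these vectors inside it. Coron and Gini replace the expensive second step by a linearization that uses order $m^2$ sums [3], and by a statistical method with a proof for random subsets [4]. Kueng and Tropp [5] factor matrices with a binary factor under a Schur independence condition, which also requires order $m^2$ sums. These works impose no constraint on the norms, and our result does not solve their unconstrained problem. Nearly linearly many sums are known to suffice for sparse random coefficients when $m\le d$ [6]. Deza and Pournin [7] recover the generators of a zonotope from the list of all its vertices, which can be exponentially long.

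For gradients, Wang, Lee and Lei [8] recover linearly independent batches of size $\tilde O(d^{1/4})$ when the weights are known. SPEAR [9] treats batches no larger than the dimension, at a cost exponential in the batch size. Li et al. [10] connect gradient inversion to hidden subset sums. When the hyperplanes are *known*, their cell sums give values of a positive ReLU network, and such networks were recently shown to be learnable in polynomial time under Gaussian inputs [11, 12].

Using lattice reduction [13] to detect integer relations among random numbers goes back to [14]. It has since been applied to high-precision inference [15] and to reconstruction from unlabelled lengths [16]. The step that we believe to be new is to look for relations among the *inner products* of the sums, where the norm constraint singles out the individual points.

## 3 The Unmixing Algorithm

### 3.1 High Level Description

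Let $G$ be the Gram matrix of the points. The Gram matrix of the observed sums is $\Gamma=SGS^\top$. For a symmetric integer matrix $Q$,

$$\langle Q,\Gamma\rangle=\sum_i D_{ii}G_{ii}+\sum_{i<k}2D_{ik}G_{ik},\qquad\text{where } D=S^\top QS. \tag{2}$$

For unit vectors, the first sum is an integer. For generic vectors and $Q$ of bounded size, the second sum is close to an integer only if $D$ is diagonal. Lattice reduction can therefore find

$$\mathcal Q=\{Q\in\mathbb Q^{N\times N}:\ Q=Q^\top,\ S^\top QS\text{ is diagonal}\}.$$

After redundant rows of $S$ are removed, $\mathcal Q$ is spanned by rank-one matrices $\mathbf u\mathbf u^\top$, where $\sum_j u_j\mathbf g_j$ is a multiple of a single point. An eigenvector computation finds these $\mathbf u$.

In Sections 3.2 and 3.3, $G$ is any real symmetric matrix with integer diagonal. The input is a symmetric rational matrix $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|_\infty\le2^{-B}$. Set

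$$p=\frac{N(N+1)}2,\qquad R=2^{p+1}N^2(2pH^2)^p,\qquad T=2N^2H^2R, \tag{3}$$

so that $\log T=O(N^2\log(NH))$. Let $\mathcal L$ be the lattice of rank $p+1$ formed by the vectors

$$\ell(Q,z)=\Big((Q_{jl})_{j\le l},\ 2^B\big(\langle Q,\tilde\Gamma\rangle-z\big)\Big),$$

where $Q$ is a symmetric integer matrix and $z\in\mathbb Z$.

> **Algorithm 1** Unmixing
>
> **Input:** $H$, $B$, $\tilde\Gamma$
>
> 1. Compute an LLL-reduced basis of $\mathcal L$. Let $\hat{\mathcal Q}$ be the rational span of the matrices $Q$ of those basis vectors whose norm is at most $R$.
> 2. Compute $Z=\{\mathbf u\in\mathbb Q^N:\mathbf u\mathbf e_j^\top+\mathbf e_j\mathbf u^\top\in\hat{\mathcal Q}\text{ for all }j\}$. Choose a set of coordinates $J$ with $\mathbb Q^N=Z\oplus\mathbb Q^J$.
> 3. Compute a basis $A_1,\dots,A_r$ of the matrices of $\hat{\mathcal Q}$ supported on $J\times J$. If $r=0$, return the empty list. Otherwise put $A(t)=\sum_l t^{l-1}A_l$.
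> 4. Find a positive integer $t\le r^2$ such that $A(t)$ has rank $r$. Then find a positive integer $s\le r^3$ such that $A(s)A(t)^+$ has $r$ distinct nonzero eigenvalues. Here $^+$ denotes the pseudoinverse.
>
> **Output:** the $r$ corresponding eigenvectors, scaled to primitive integer vectors

### 3.2 Computation of the Space $\mathcal Q$

We use the following result of Lenstra, Lenstra and Lovász [13, Propositions 1.12 and 1.26]. From a rational basis of a lattice of rank $k$, one can compute in polynomial time a reduced basis with this property: if the lattice contains $j$ linearly independent vectors of norm at most $\varrho$, then the first $j$ basis vectors have norm at most $2^{(k-1)/2}\varrho$.

**Lemma 1.** *If $G$ is $(T,\varepsilon)$-generic and $2^B>T/\varepsilon$, then $\hat{\mathcal Q}=\mathcal Q$.*

*Proof.* Suppose that $\|\ell(Q,z)\|\le R$. Then $\|Q\|_\infty\le R$, and
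$$|\langle Q,\Gamma\rangle-z|\le2^{-B}R+2^{-B}N^2R\le2^{-B}T<\varepsilon .$$
The integers $2D_{ik}$ in (2) have absolute value at most $2N^2H^2R=T$. By genericity, they all vanish, so $Q\in\mathcal Q$. Hence $\hat{\mathcal Q}\subseteq\mathcal Q$. Moreover, $\langle Q,\Gamma\rangle$ is then an integer and $\varepsilon\le1/2$, so

$$z=\langle Q,\Gamma\rangle. \tag{4}$$

Conversely, $\mathcal Q$ is the solution space of a homogeneous linear system in $p$ unknowns, with integer coefficients of absolute value at most $2H^2$. By Cramer's rule, it has a basis of integer matrices with entries bounded by $(2pH^2)^p$. For each such $Q$, the number $\langle Q,\Gamma\rangle$ is an integer, and
$$\|\ell(Q,\langle Q,\Gamma\rangle)\|\le\sqrt{p+N^4}\,(2pH^2)^p\le2N^2(2pH^2)^p .$$
These $\dim\mathcal Q$ lattice vectors are linearly independent. The first $\dim\mathcal Q$ vectors of the reduced basis therefore have norm at most $R$. By (4), each of them is the image of its matrix $Q$ under one fixed linear map. Their matrices are thus linearly independent, and they span $\mathcal Q$. ∎

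### 3.3 Isolation of the Points

**Lemma 2.** *Suppose that $\hat{\mathcal Q}=\mathcal Q$ and $\operatorname{rank}S\ge2$. Then $Z=\ker S^\top$. For each $i\in I(S)$, there is a unique $\mathbf v_i\in\mathbb Q^J$ with $S^\top\mathbf v_i=\mathbf e_i$. The matrices $\mathbf v_i\mathbf v_i^\top$, $i\in I(S)$, form a basis of the space computed in Step 3.*

*Proof.* Put $\mathbf a=S^\top\mathbf u$. Then $\mathbf u\in Z$ if and only if $\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top$ is diagonal for every $\mathbf b$ in the row space of $S$. This holds if $\mathbf a=0$.

Suppose that it holds with $\mathbf a\neq0$. Taking $\mathbf b=\mathbf a$ shows that $\mathbf a=\lambda\mathbf e_i$ for some $i$ and some $\lambda\ne0$. Since the rank is at least $2$, some $\mathbf b$ in the row space has $b_k\ne0$ for an index $k\neq i$. The $(i,k)$ entry is then $\lambda b_k\neq0$, a contradiction. So $Z=\ker S^\top$.

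It follows that the rows indexed by $J$ form a basis of the row space. This gives the vectors $\mathbf v_i$, which are linearly independent. It also shows that $Q\mapsto S^\top QS$ is injective on matrices supported on $J\times J$.

Let $Q$ be such a matrix, with $D=S^\top QS$ diagonal. Each column $D_{ii}\mathbf e_i$ of $D$ lies in the row space of $S$, so $D_{ii}=0$ for $i\notin I(S)$. Injectivity gives $Q=\sum_{i\in I(S)}D_{ii}\mathbf v_i\mathbf v_i^\top$. Conversely, each $\mathbf v_i\mathbf v_i^\top$ belongs to $\mathcal Q$. ∎

Step 4 is a rational version of Jennrich's simultaneous diagonalization [17].

**Proposition 1.** *Suppose that $G$ is $(T,\varepsilon)$-generic, $2^B>T/\varepsilon$ and $\operatorname{rank}S\ge2$. Algorithm 1 runs in time polynomial in $N$, $\log H$, $B$ and the length of $\tilde\Gamma$. Its output consists of one integer vector $\mathbf u_i$ for each $i\in I(S)$, and*
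$$S^\top\mathbf u_i=\lambda_i\mathbf e_i,\qquad \lambda_i\in\mathbb Z\setminus\{0\},\qquad\|\mathbf u_i\|_1\le(NH)^N .$$
*If $\operatorname{rank}S=m$, all the ratios $S_{ji}/\lambda_i$ can also be computed in polynomial time.*

*Proof.* Let $V$ be the matrix with columns $\mathbf v_i$. By Lemmas 1 and 2, $r=|I(S)|$ and
$$A(t)=V\operatorname{diag}(\pi_i(t))V^\top ,$$
where the $\pi_i$ are $r$ linearly independent polynomials of degree less than $r$. They have at most $r(r-1)$ roots altogether, so Step 4 finds a $t$ at which none of them vanishes.

Since $V$ has full column rank,
$$A(s)A(t)^+=V\operatorname{diag}\big(\pi_i(s)/\pi_i(t)\big)V^+ .$$
The ratios $\pi_i(s)/\pi_i(t)$ and their pairwise differences are $r(r+1)/2$ nonzero polynomials in $s$ of degree less than $r$. They have fewer than $r^3$ roots altogether, so Step 4 also finds $s$. The eigenvectors for the nonzero eigenvalues are then the multiples of the $\mathbf v_i$.

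The eigenvalues are rational, and they are obtained in polynomial time by factoring the characteristic polynomial [13]. Every other operation is rational linear algebra. By Cramer's rule, $\mathbf v_i$ has a nonzero integer multiple with entries bounded by $(NH)^{N-1}$, which gives the bound on $\|\mathbf u_i\|_1$.

If the rank is $m$, then $\mathbb Q^N=Z\oplus\operatorname{span}(\mathbf u_1,\dots,\mathbf u_m)$. Compute the decomposition $\mathbf e_j=\mathbf z_j+\sum_i c_{ji}\mathbf u_i$ with $\mathbf z_j\in Z$. Applying $S^\top$ gives $S_{ji}=c_{ji}\lambda_i$. ∎

### 3.4 Genericity of Random Samples

Genericity involves all the points at once. The decoupling argument of Costello, Tao and Vu [18] reduces it to a condition on pairs.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent random elements, and let $\xi_1',\dots,\xi_m'$ be an independent copy. Let $G$ be symmetric with integer diagonal, with $G_{ik}=\kappa_{ik}(\xi_i,\xi_k)\in[-M,M]$ for $i<k$. Put*
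$$\square_{ik}=\kappa_{ik}(\xi_i,\xi_k)-\kappa_{ik}(\xi_i',\xi_k)-\kappa_{ik}(\xi_i,\xi_k')+\kappa_{ik}(\xi_i',\xi_k').$$
*Suppose that $K,M\ge1$ and that $\mathbb P\{|\square_{ik}|\le t\}\le Kt^{1/4}$ for all $i<k$ and $t>0$. Then, for $0<\varepsilon<1$,*
$$\mathbb P\{G\text{ is not }(T,\varepsilon)\text{-generic}\}\le KM(6T)^{m^2}\varepsilon^{1/16}.$$

*Proof.* Fix an integer $z$ and integer coefficients $q$, with $q_{ik}\ne0$ for some pair $i<k$. Let $F=\sum_{a<b}q_{ab}G_{ab}-z$. Condition on all variables other than $\xi_i$ and $\xi_k$, and let $E(\xi_i,\xi_k)$ be the event $|F|<\varepsilon$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb P\{E\}^4\le\mathbb P\{E(\xi_i,\xi_k)\cap E(\xi_i',\xi_k)\cap E(\xi_i,\xi_k')\cap E(\xi_i',\xi_k')\}.$$
In the alternating sum of the four values of $F$, every term cancels except $q_{ik}\square_{ik}$. The event on the right therefore implies $|\square_{ik}|<4\varepsilon$. Hence
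$$\mathbb P\{E\}\le\big(K(4\varepsilon)^{1/4}\big)^{1/4}\le2K\varepsilon^{1/16}.$$
There are at most $(3T)^{m^2/2}$ choices of $q$. For each of them, at most $2m^2TM$ integers $z$ can satisfy $|F|<\varepsilon$. The union bound finishes the proof, since $4m^2T(3T)^{m^2/2}\le(6T)^{m^2}$. ∎

**Theorem 1.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be independent $K$-diffuse unit vectors in $\mathbb R^d$, and let*
$$B\ge C\big(m^2N^2\log(NH)+\log(K/\delta)\big). \tag{5}$$
*With probability at least $1-\delta$, the following holds simultaneously for all integer matrices $S$ with $m$ columns, at most $N$ rows, rank at least $2$ and $\|S\|_\infty\le H$.*

*Given $H$, $B$ and the sums (1) with $B$ bits, a deterministic polynomial-time algorithm returns one vector for each $i\in I(S)$. That vector is within $2^{-B/2}$ of $\sigma_i\mathbf x_i$, for some sign $\sigma_i$. If $\operatorname{rank}S=m$, the algorithm also returns the exact $i$th column of $S$ multiplied by $\sigma_i$. In particular, if $S$ is nonnegative and has rank $m$, the points and $S$ are recovered up to the order of the points.*

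*Proof.* For the Gram matrix, $\square_{ik}=(\mathbf x_i-\mathbf x_i')\cdot(\mathbf x_k-\mathbf x_k')$. If $|\square_{ik}|\le t$, then one of two events occurs:

- $\|\mathbf x_k-\mathbf x_k'\|\le\sqrt t$;
- $|\mathbf u\cdot(\mathbf x_i-\mathbf x_i')|\le\sqrt t$, where $\mathbf u$ is the direction of $\mathbf x_k-\mathbf x_k'$.

By diffuseness and independence, each has probability at most $Kt^{1/4}$. Lemma 3 shows that, with probability at least $1-\delta$, $G$ is $(T,\varepsilon)$-generic for
$$\varepsilon=\Big(\frac{\delta}{2K(6T)^{m^2}}\Big)^{16}.$$
This event does not involve $S$. It also covers matrices with fewer than $N$ rows, because $T$ increases with $N$.

Let $\tilde{\mathbf g}_j$ be the given approximations and $\tilde\Gamma$ their Gram matrix. Put $B'=\lfloor B/2\rfloor$. Since $\|\mathbf g_j\|\le mH$, we have $\|\tilde\Gamma-\Gamma\|_\infty\le3mH2^{-B}\le2^{-B'}$. By (5), $2^{B'}>T/\varepsilon$, so Proposition 1 applies with precision $B'$.

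For each output $\mathbf u_i$, we have $\sum_j(\mathbf u_i)_j\mathbf g_j=\lambda_i\mathbf x_i$ and $\mathbf u_i^\top\Gamma\mathbf u_i=\lambda_i^2$. Since $(NH)^{2N}2^{-B'}<1/2$, rounding $\mathbf u_i^\top\tilde\Gamma\mathbf u_i$ gives $\lambda_i^2$ exactly. Return
$$\frac1{|\lambda_i|}\sum_j(\mathbf u_i)_j\tilde{\mathbf g}_j .$$
Its distance from $\operatorname{sign}(\lambda_i)\mathbf x_i$ is at most $(NH)^N2^{-B}\le2^{-B/2}$. In the full-rank case, multiplying the ratios $S_{ji}/\lambda_i$ by $|\lambda_i|$ gives the signed columns. ∎

Counts, means and variances of secret groups can be inverted in the same way, even for scalar data.

**Corollary 1.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be independent $K$-diffuse vectors in the unit ball of $\mathbb R^d$, $d\ge1$, and let $B$ satisfy (5) with $H=1$. With probability at least $1-\delta$, the following holds for all $S\in\{0,1\}^{N\times m}$ of rank at least $2$. Given the counts $n_j=\sum_iS_{ji}$, and given $\mathbf g_j$ and $q_j=\sum_iS_{ji}\|\mathbf x_i\|^2$ with $B$ bits, every $\mathbf x_i$ with $i\in I(S)$ can be recovered within $2^{-B/2}$ in polynomial time.*

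*Proof.* Take $G_{ik}=\|\mathbf x_i-\mathbf x_k\|^2$, which has zero diagonal and entries at most $4$. The entries
$$(SGS^\top)_{jl}=n_jq_l+n_lq_j-2\,\mathbf g_j\cdot\mathbf g_l$$
can be computed within $8m2^{-B}$. Also $\square_{ik}=-2(\mathbf x_i-\mathbf x_i')\cdot(\mathbf x_k-\mathbf x_k')$. Lemma 3 and Proposition 1 therefore apply as before. Finally, $\lambda_i=\sum_j(\mathbf u_i)_jn_j$ is known exactly, including its sign. ∎

*Remark 1 (Number of sums).* For a fixed $S$, the map (1) is analytic from a manifold of dimension $m(d-1)$ to $\mathbb R^{Nd}$. If $N<m(1-1/d)$, the constant rank theorem shows that its fibre through almost every sample has positive dimension. So even an algorithm that knows $S$ needs at least $m(1-1/d)$ sums to recover all the points.

*Remark 2 (Precision).* There are $2^{m(m-1)/2}$ unitriangular $0/1$ matrices of order $m$. Their sums, rounded to $B$ bits, take at most $(3m\sqrt d\,2^B)^{md}$ values. Recovering $S$ up to column order therefore requires $B\ge m/(2d)-O(\log(md))$. In fixed dimension, polynomially many bits are necessary for this part of Theorem 1.

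## 4 Subsets Cut by Random Hyperplanes

### 4.1 Rank of the Cells

Unit vectors are *$\Delta$-separated*, for $0<\Delta\le1$, if $(\mathbf x_i\cdot\mathbf x_k)^2\le1-\Delta^2$ whenever $i\neq k$. Let $\boldsymbol\chi(\mathbf w)\in\{0,1\}^m$ be the indicator vector of $\{i:\mathbf w\cdot\mathbf x_i>0\}$. We take $\mathbf w$ to be standard Gaussian. A uniform unit vector in the span of the data, as used in [1], gives $\boldsymbol\chi(\mathbf w)$ the same law.

The Hadamard-power argument below and the crossing argument of Lemma 5 are familiar from the analysis of wide networks; see for example [19].

**Lemma 4.** *If the points are $\Delta$-separated and*
$$n\ge C\,\frac m\Delta\sqrt{\log m}\,\log\frac m\delta, \tag{6}$$
*then $n$ independent copies of $\boldsymbol\chi(\mathbf w)$ span $\mathbb R^m$ with probability at least $1-\delta/4$.*

*Proof.* We have $\mathbb E[\chi_i\chi_k]=\frac14+\frac1{2\pi}\arcsin(\mathbf x_i\cdot\mathbf x_k)$. The Taylor series of $\arcsin$ has a coefficient of at least $c\,l^{-3/2}$ in each odd degree $l$, and zero in each even degree.

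Each matrix $((\mathbf x_i\cdot\mathbf x_k)^l)_{ik}$ is positive semidefinite. For $l\ge2\ln(2m)/\Delta^2$, its off-diagonal entries are at most $1/(2m)$ in absolute value, so it dominates $I/2$. Summing over these $l$ gives
$$\mathbb E[\boldsymbol\chi\boldsymbol\chi^\top]\succeq\lambda I,\qquad\lambda=c\Delta/\sqrt{\log m}.$$

Suppose that the current span has codimension $k$, and let $P$ project onto its orthogonal complement. Then $\mathbb E\|P\boldsymbol\chi\|^2\ge k\lambda$ and $\|P\boldsymbol\chi\|^2\le m$. The next draw thus lowers the codimension with probability at least $k\lambda/m$. After $n$ draws, the expected codimension is at most $m(1-\lambda/m)^n\le\delta/4$. ∎

### 4.2 Inversion of the Sample Average Machine

Let $\tilde y_i\in\{-1,+1\}$ be the noisy labels. Let $\eta^+,\eta^-\ge0$ be the noise rates, with $\eta^++\eta^-<1$. Put
$$\beta=\frac1{1-\eta^+-\eta^-},\qquad c_i^y=\beta\big(\mathbf 1[\tilde y_i=y]-\eta^{-y}\big),\qquad m^y=\sum_ic_i^y ,$$
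where $\eta^{-y}$ is the noise rate of the class opposite to $y$. The number $m^y$ is the noise-corrected size of class $y$.

For each hyperplane $\mathbf w$, label $y$ and side $\sigma=\pm1$, define a row $\mathbf r$ by
$$r_i=c_i^y\,\mathbf 1[\sigma\,\mathbf w\cdot\mathbf x_i>0].$$
By equations (3) and (4) of [1], SAM generates the example $\frac1m\sum_ir_i\mathbf x_i$ with label $y$. It retains this example if it passes the *size test* $\sum_ir_i\ge m_0$.

**Lemma 5.** *Suppose that the points are $\Delta$-separated and that $m^y\ge2(m_0+\beta)$ for both labels. Let $\mathbf u\in\mathbb R^m$ have $u_i\neq0$. With probability at least $\Delta/(10m)$, a random hyperplane produces a retained row $\mathbf r$ of label $\tilde y_i$ with $\mathbf u\cdot\mathbf r\ne0$.*

*Proof.* Write $\mathbf w=a\mathbf x_i+\mathbf v$ with $\mathbf v\perp\mathbf x_i$. The reflection $\mathbf w'=-a\mathbf x_i+\mathbf v$ has the same law as $\mathbf w$. Put $\theta=\Delta/(2m)$, and let $E$ be the event that $0<|a|\le\theta$ and $|\mathbf v\cdot\mathbf x_k|>\theta$ for all $k\ne i$.

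Each $\mathbf v\cdot\mathbf x_k$ is Gaussian with variance at least $\Delta^2$, and $\mathbf v$ is independent of $a$. Hence
$$\mathbb P\{E\}\ge0.7\,\theta\,(1-0.8\,m\theta/\Delta)\ge\frac{\Delta}{5m}.$$

On $E$, the hyperplanes $\mathbf w$ and $\mathbf w'$ disagree only on $\mathbf x_i$. Let $y=\tilde y_i$. Choose a side whose row of label $y$ for $\mathbf w$ has sum at least $m^y/2$. The corresponding row for $\mathbf w'$ differs from it by $\pm c_i^y\mathbf e_i$, where $0<c_i^y\le\beta$. Both rows are therefore retained, and at least one is not orthogonal to $\mathbf u$. Since $\mathbf w$ and $\mathbf w'$ have the same law, the required probability is at least $\mathbb P\{E\}/2$. ∎

**Theorem 2.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be independent $K$-diffuse unit vectors with arbitrary noisy labels. Let $\eta^+$ and $\eta^-$ be multiples of $1/h$, for an integer $h$. Suppose that SAM draws $n$ hyperplanes and that its labelled examples are given with*
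$$B\ge C\big(m^2n^2\log(nh)+\log(K/\delta)\big)$$
*bits. A polynomial-time algorithm receives only these examples and $m,h,\eta^+,\eta^-,B$. Outside an event of probability $\delta$, it returns every $\mathbf x_i$ within $2^{-B/5}$, together with its exact label $\tilde y_i$, whenever the sample is $\Delta$-separated and one of the following holds:*

*(a) the size test is omitted, and $n$ satisfies (6);*

*(b) the size test is used, $m^y\ge2(m_0+\beta)$ for both labels, and $n\ge\frac{10m}{\Delta}\big(2m+8\ln\frac4\delta\big)$.*

*Proof.* Multiply the generated examples by $mh/\beta$. They take the form (1), with at most $4n$ rows and $H=h$, and they are known with $\lfloor B/2\rfloor$ bits. Except with probability $\delta/2$, the conclusion of Theorem 1 holds at this precision.

We next show that, except with probability $\delta/2$, the matrix $S$ has rank $m$ and each point appears in a retained row carrying its own noisy label.

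In case (a), the identity $c_i^{+1}+c_i^{-1}=1$ shows that the row space contains $\boldsymbol\chi(\mathbf w)$ for every sampled $\mathbf w$. Lemma 4 gives the rank. The second property holds because every row is retained.

In case (b), as long as the rank is below $m$, apply Lemma 5 to a nonzero vector orthogonal to all current rows. Each hyperplane then raises the rank with conditional probability at least $\Delta/(10m)$. Put $\mu=n\Delta/(10m)\ge2m+8\ln(4/\delta)$. By the Chernoff bound, the final rank is below $m$ with probability at most $e^{-\mu/8}\le\delta/4$. Applying Lemma 5 with $\mathbf u=\mathbf e_i$ for each $i$ shows that the second property fails with probability at most $me^{-\mu}\le\delta/4$.

Theorem 1 now returns each point and its column of $S$, up to a common sign. In column $i$, the nonzero entries equal $h(1-\eta^{-\tilde y_i})$ in rows of label $\tilde y_i$, and $-h\eta^{\tilde y_i}$ in the other rows. The first value occurs, and it is strictly larger in absolute value because $\eta^++\eta^-<1$. An entry of largest absolute value therefore reveals both the sign and the label $\tilde y_i$. ∎

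*Remark 3.* The assumptions on the points can be enforced for any distribution of margin $\gamma$ on the sphere, $d\ge2$. Replace each example by a uniform point in the cap of angular radius $\gamma/2$ around it. The margin remains at least $\gamma/2$, and $\log K=O(d\log(2/\gamma))$. A given pair violates $\Delta$-separation with probability at most $2\pi\Delta/\gamma$. So $\Delta=\delta\gamma/(\pi m^2)$ holds with probability at least $1-\delta$.

*Remark 4.* Theorem 2 concerns what can be computed from the generated set. It gives no guarantee for the SVM used in [1]. It is also consistent with the exponential lower bound of Dagan and Feldman [20] for non-adaptive statistical queries, since it reads empirical averages at a precision far finer than their sampling error.

### 4.3 Inversion of a Gradient with Secret Weights

Consider the network and loss
$$f(\mathbf x)=\sum_{j=1}^Na_j\max(\mathbf w_j\cdot\mathbf x+b_j,0),\qquad\frac12\sum_{i=1}^m\big(f(\mathbf x_i)-y_i\big)^2 .$$
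The signs $a_j\in\{-1,+1\}$ are fixed, and the vectors $(\mathbf w_j,b_j)$ are independent standard Gaussians. The gradient of the loss with respect to $(\mathbf w_j,b_j)$ is

$$\mathbf g_j=\sum_iS_{ji}\,\rho_i\,(\mathbf x_i,1),\qquad S_{ji}=a_j\mathbf 1[\mathbf w_j\cdot\mathbf x_i+b_j>0],\qquad \rho_i=f(\mathbf x_i)-y_i .$$

Here the residuals $\rho_i$ provide the randomness, so the data need not be random.

**Theorem 3.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be any unit vectors with pairwise distances at least $\Delta\in(0,1]$, and let $y_i\in[-1,1]$. Suppose that the width $N$ satisfies the bound (6), and let $B\ge Cm^2N^2\log N$. Given $\mathbf g_1,\dots,\mathbf g_N$ with $B$ bits, and none of the weights, a polynomial-time algorithm returns all the $\mathbf x_i$ within $2^{-B/2}$, with probability at least $1-\delta$ over the initialization.*

*Proof.* Use the bilinear form $[(\mathbf a,\alpha),(\mathbf a',\alpha')]=\mathbf a\cdot\mathbf a'-\alpha\alpha'$. Then
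$$[\mathbf g_j,\mathbf g_l]=(SGS^\top)_{jl},\qquad G_{ik}=\rho_i\rho_k(\mathbf x_i\cdot\mathbf x_k-1),$$
and $G$ has zero diagonal. We exclude four events, each of probability at most $\delta/4$.

*Rank.* The vectors $(\mathbf x_i,1)/\sqrt2$ are $\Delta/2$-separated. By Lemma 4, $S$ has rank $m$, except with probability $\delta/4$.

*Large residuals.* We have $\mathbb E|\rho_i|\le3N$. By Markov's inequality, all $|\rho_i|$ are at most $M=12mN/\delta$, except with probability $\delta/4$.

*Light intervals.* Given $\mathbf w_j$, the thresholds $-\mathbf w_j\cdot\mathbf x_i$ divide the line into at most $m+1$ intervals. Put $\tau=\delta/(4N(m+1))$. Except with probability $\delta/4$, every $b_j$ falls in an interval of Gaussian mass at least $\tau$.

*Failure of genericity.* Condition on all the $\mathbf w_j$ and on the intervals containing the $b_j$. This fixes $S$. Suppose that $S$ has rank $m$ and that all these intervals have mass at least $\tau$. The $b_j$ are then independent, with densities at most $1/\tau$, and $\boldsymbol\rho=S^\top\mathbf b+\text{const}$. Some $m\times m$ submatrix of $S$ has determinant at least $1$ in absolute value. Hence $\boldsymbol\rho$ has conditional density at most $\tau^{-m}$. Probabilities of events inside $[-M,M]^m$ are therefore at most $(2M/\tau)^m$ times their probabilities under the uniform law on that cube.

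Under the uniform law, the $\rho_i$ are independent, $|G_{ik}|\le2M^2$, and
$$|\square_{ik}|\ge\tfrac12\Delta^2\,|\rho_i-\rho_i'|\,|\rho_k-\rho_k'| .$$
This gives $\mathbb P\{|\square_{ik}|\le t\}\le(3/\Delta)t^{1/4}$. By Lemma 3, the probability that the first three events are avoided but $G$ is not $(T,\varepsilon)$-generic is at most
$$(2M/\tau)^m\cdot\frac{6M^2}{\Delta}\,(6T)^{m^2}\varepsilon^{1/16}.$$
By (6), both $1/\Delta$ and $\log(1/\delta)$ are $O(N)$. We can thus make this bound equal to $\delta/4$ with $\log(1/\varepsilon)=O(m^2N^2\log N)$.

Outside the four events, we can compute $SGS^\top$ within $4mM2^{-B}\le2^{-\lfloor B/2\rfloor}$. Proposition 1 applies with $H=1$. It yields each vector $\lambda_i\rho_i(\mathbf x_i,1)$ within $N^N2^{-B}$.

Genericity also gives $\varepsilon\le|G_{ik}|\le2M|\rho_i|$ for $k\ne i$, so $|\lambda_i\rho_i|\ge\varepsilon/(2M)$. Dividing by the last coordinate returns $\mathbf x_i$ with error at most $8MN^N2^{-B}/\varepsilon\le2^{-B/2}$. ∎

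## 5 Conclusion

For generic normalized data and high-precision sums, hiding the subsets does not protect any point that linear elimination would expose. All $m$ points can be recovered from $m$ independent subset sums, which is optimal up to a factor $1-1/d$. Under the assumptions of Theorem 2, the set generated by SAM is therefore computationally equivalent to the noisy training sample, to exponential accuracy.

Two questions remain open. The first is to narrow the gap between the $O(m^4\log m)$ bits that we use for $m$ subset sums and the lower bound of Remark 2. The second is whether, with polynomially many secret random hyperplanes, a separated sample can be recovered in polynomial time from averages known only to inverse-polynomial accuracy.
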